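# Adaptive portfolio trading subject to stochastic dominance constraints: low-volatility and long-horizon limits under Gaussian autoregressive prices

Claude

*Autonomous unpublished manuscript*

## Abstract

A trader executes a portfolio order without in-between trades in the opposite direction, and must dominate the naive equal-split strategy in the sense of second-order stochastic dominance (SSD). This paper minimizes expected cost over all adaptive strategies, for linear Gaussian price models with strictly convex impact cost, in two limits.

First, suppose that some fixed schedule satisfies the SSD-constraint and is cheaper on average than the naive strategy. As volatility tends to zero, the optimal value converges to that of a finite convex quadratically constrained problem. This problem has one fallback schedule per period, and each fallback may use the whole variance of the benchmark.

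Second, let the order be proportional to a common horizon $T$. Assume geometrically converging price responses, symmetric permanent impact, uniformly convex transient cost, predictable returns, and an order exposed to a stochastic trend. The optimal expected saving is then $\gamma T-\Theta(\log T)$, with the same $\gamma>0$ whether or not dominance is imposed. Fixed schedules save only $O(1)$.

An example shows that re-solving the static problem in each period can violate dominance.

*Keywords:* optimal trading; stochastic dominance; adaptive strategy; autoregressive prices; convex programming

## 1. Introduction and motivation

A large order is usually split over time to reduce its price impact, which exposes the trader to price risk. Bertsimas and Lo (1998) and Bertsimas et al. (1999) minimized expected execution cost by dynamic programming. Their closed-form solutions are lost when sales are forbidden during a purchase. For that case a static approximation was suggested: optimize a fixed schedule, execute its first trade, and optimize again.

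Risk is commonly controlled through one chosen measure, such as the variance (Almgren and Chriss, 2000). A stochastic dominance constraint (Dentcheva and Ruszczyński, 2003) avoids this choice, since it requires every risk-averse trader to like the strategy at least as much as a benchmark. Khemchandani et al. (2016) introduced such a constraint in single-asset execution. Singh and Dharmaraja (2017), whose work is our starting point, treated portfolios under second-order autoregressive (AR(2)) prices. They took the naive strategy as the benchmark, obtained a quadratically constrained quadratic programming (QCQP) problem for fixed schedules, and applied the static approximation to it.

The dynamic problem behind this approximation was left unsolved. How much can a trader who reacts to prices save while still dominating the naive strategy? The constraint concerns the entire law of the total cost, so it does not separate over time.

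The closest results answer other questions. Schied et al. (2010) proved that deterministic strategies are optimal for exponential utility when price increments are independent. Lorenz and Almgren (2011) and Min et al. (2022) showed that adaptivity improves the mean–variance criterion and the conditional value-at-risk at a single level, respectively. Dentcheva and Ruszczyński (2008) and Haskell and Jain (2013) developed optimality conditions for dominance constraints on streams of rewards. Abi Jaber et al. (2024) characterized optimal trading with signals and linear constraints, without a dominance requirement. We know of no earlier determination of the adaptive SSD-constrained value in either limit considered here.

In summary, for Gaussian prices and strictly convex impact cost we prove the following.

1. **Low volatility (Theorem 1).** At every volatility, the adaptive value is bounded on both sides in terms of a finite convex QCQP problem. The bounds meet as volatility vanishes, provided the static problem improves on the naive strategy. In the limit, the trader needs only to retain, at each date, a way of finishing whose mean and *remaining* variance are at most the mean and *total* variance of the benchmark.

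2. **Long horizons (Theorem 2).** Under assumptions (B1)–(B3) of Section 4.2, with a common deadline and an order proportional to $T$, dominance costs at most $O(\log T)$. If returns are predictable, the optimal saving is $\gamma T-\Theta(\log T)$. The assumptions cover the AR(2) coefficients in the numerical example of Singh and Dharmaraja. They also allow cointegrated prices, which those authors proposed for future work.

3. **Static methods (Section 5).** The adaptive saving can exceed the saving of the best fixed schedule by an arbitrarily large factor. The static approximation can produce a strategy that does not dominate the naive one.

Section 2 states the problem, and Section 3 gives the price model and preliminary lemmas. Section 4 contains the two theorems. Section 5 gives illustrations and Section 6 concludes. Auxiliary proofs are in the appendices.

## 2. Adaptive portfolio trading problem

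The trader must acquire $\bar S_n\neq0$ shares of asset $n$ by period $T_n$, for $n=1,\dots,N$. A negative amount is a sale. Put $T=\max_nT_n$, and let $S_t\in\mathbb R^N$ be the trade in period $t$. The set $\mathcal S$ of *schedules* $S=(S_1,\dots,S_T)$ is the polytope defined by

$$\sum_{t=1}^{T}S_{nt}=\bar S_n,\qquad S_{nt}=0\ \ (t>T_n),\qquad \bar S_nS_{nt}\ge0 .$$

The last inequalities are the no-in-between constraints. The naive schedule $b$ has $b_{nt}=\bar S_n/T_n$ for $t\le T_n$.

Prices $P_t$ are driven by independent standard normal vectors $\xi_1,\dots,\xi_T$. We write $E_t$ for expectation given the noise up to period $t$, and $|\cdot|$ for the Euclidean norm. An *adaptive strategy* is a random element of $\mathcal S$ in which $S_t$ is a measurable function of $\xi_1,\dots,\xi_{t-1}$. Its cost is $\operatorname{Cost}(S)=\sum_tP_t'S_t$.

Write $Y\preceq Y'$ if $E\phi(Y)\le E\phi(Y')$ for every nondecreasing convex $\phi$. Equivalently, $E(Y-a)^+\le E(Y'-a)^+$ for all real $a$. This says that $-Y$ dominates $-Y'$ in the SSD sense. Over adaptive strategies, we consider

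$$\text{(P1)}\qquad J_{\rm neu}=\inf E\operatorname{Cost}(S),$$

$$\text{(P2)}\qquad J_{\rm SSD}=\inf\{E\operatorname{Cost}(S):\ \operatorname{Cost}(S)\preceq\operatorname{Cost}(b)\}.$$

Let $J_{\rm stat}$ be the value of (P2) over fixed schedules. Then $J_{\rm neu}\le J_{\rm SSD}\le J_{\rm stat}$.

## 3. The price model and cost of execution

The AR(2) model of Singh and Dharmaraja is

$$P_t=UP_{t-1}+VP_{t-2}+AS_t+BX_t+\epsilon_t,\qquad X_t=CX_{t-1}+\eta_t, \tag{1}$$

where $U=\operatorname{diag}(u_n)$ and $V=\operatorname{diag}(v_n)$. We take $\epsilon$ and $\eta$ to be independent Gaussian white noises. The trader knows the information factor $X_t$ when choosing $S_t$, so $\xi_t$ generates the pair $(\epsilon_t,\eta_{t+1})$. Solving the recursion gives

$$P_t=p_t+\sum_{k=0}^{t-1}\Lambda_kS_{t-k}+\sigma e_t,\qquad e_t=\sum_{k=0}^{t-1}\Psi_k\xi_{t-k}. \tag{2}$$

Here $p_t$, $\Lambda_k$ and $\Psi_k$ are deterministic, and $\sigma>0$ scales the noise. From now on (2) is the model, with general coefficients. It includes Gaussian vector autoregressions of every order.

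By (2),

$$\operatorname{Cost}(S)=f(S)+\sigma\langle GS,\xi\rangle,\qquad (GS)_t=\sum_{j\ge t}\Psi_{j-t}'S_j, \tag{3}$$

where $f(S)=\sum_tp_t'S_t+S'QS$ and $S'QS=\sum_{j\le t}S_t'\Lambda_{t-j}S_j$. Put

$$m=f(b),\qquad s=|Gb|,\qquad D=\max_{y\in\mathcal S}|Gy|.$$

The naive cost has law $\mathcal N(m,\sigma^2s^2)$. Throughout, we assume $s>0$ and the following convexity condition.

**(A)** There is $\kappa>0$ such that $(y-z)'Q(y-z)\ge\kappa|y-z|^2$ for all $y,z\in\mathcal S$.

**Remark 1.** The argument of Singh and Dharmaraja (2017, Theorem 1) gives (A) when $A$ is positive diagonal and $|u_n|+|v_n|\le1$. Some restriction on the coefficients is necessary. For one asset with $A=1$, $u=1.8$ and $v=-0.9$, the quadratic form equals $-0.34$ at $(1,0,-1)$.

The first lemma lets us use auxiliary randomness.

**Lemma 1.** *Let $S$ be a random schedule such that, for each $t$, $(S_t,\xi_1,\dots,\xi_{t-1})$ is independent of $(\xi_t,\dots,\xi_T)$. Then $\tilde S=E[S\mid\xi]$ is an adaptive strategy, and $\operatorname{Cost}(\tilde S)\preceq\operatorname{Cost}(S)$.*

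*Proof.* Independence gives $\tilde S_t=E[S_t\mid\xi_1,\dots,\xi_{t-1}]$. Convexity gives $\tilde S\in\mathcal S$ and $\operatorname{Cost}(\tilde S)\le E[\operatorname{Cost}(S)\mid\xi]$. Now apply Jensen's inequality. ∎

The next lemma collects standard facts.

**Lemma 2.**

(a) *$\mathcal N(m_1,s_1^2)\preceq\mathcal N(m_2,s_2^2)$ if and only if $m_1\le m_2$ and $s_1\le s_2$.*

(b) *If $Y_i\preceq\mathcal N(m_i,s_i^2)$ with $s_i>0$, then $Y_1+Y_2\preceq\mathcal N(m_1+m_2,(s_1+s_2)^2)$, whatever the dependence.*

(c) *If $(a_t)$ is predictable and $\sum_t|a_t|^2\le s_1^2$ almost surely, then $E\phi(\sum_ta_t'\xi_t)\le E\phi(s_1Z)$ for every convex $\phi$, where $Z$ is standard normal.*

(d) *If $EY=0$ and $Ee^{Y^2/a^2}\le2$, then $Y\preceq\mathcal N(0,K^2a^2)$ for a universal constant $K$.*

(e) *If $\varphi$ has at most linear growth and $\varphi(\xi)\preceq\mathcal N(m_1,s_1^2)$, then $E\varphi(\xi+w)\le m_1+s_1|w|$ for every deterministic $w$.*

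*Proof.* See Appendix A.

By part (a), at every volatility,

$$J_{\rm stat}=\min\{f(y):y\in\mathcal S,\ |Gy|\le s\}. \tag{4}$$

To measure predictability, set $\zeta_{nt}=E_{t-1}[e_{nt}-e_{nT_n}]$ for $t\le T_n$, and $\zeta_{nt}=0$ otherwise. Define

$$\Gamma=\frac{\sigma^2E|\zeta|^2}{4\kappa}.$$

For a random walk with deterministic drift, $\Gamma=0$.

**Lemma 3.** *Every adaptive strategy satisfies $E\operatorname{Cost}(S)\ge f(ES)-\Gamma$.*

*Proof.* The sum $\sum_tS_{nt}e_{nT_n}=\bar S_ne_{nT_n}$ has mean zero. Hence $E\langle GS,\xi\rangle=E\langle S,\zeta\rangle=E\langle S-ES,\zeta\rangle$. By (A), $Ef(S)\ge f(ES)+\kappa E|S-ES|^2$. Completing the square proves the claim. ∎

## 4. Optimal adaptive trading subject to SSD-constraint

### 4.1. Low volatility

Let $G^{(t)}y=((Gy)_t,\dots,(Gy)_T)$. This is the exposure of a schedule $y$ to the noise that is still unknown when the $t$th trade is chosen. For $\mu\in\mathbb R$, consider the following convex QCQP problem in $NT^2$ variables.

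**(Fallback problem)**

$$F(\mu)=\min_{y^1,\dots,y^T\in\mathcal S}f(y^T)$$

subject to, for $t=1,\dots,T$,

$$y^t_j=y^T_j\ \ (j\le t),\qquad f(y^t)\le\mu,\qquad |G^{(t)}y^t|\le s. \tag{5}$$

We set $F(\mu)=\infty$ if the problem is infeasible. The schedule $y^T$ is the intended one, and $y^t$ is a fallback available after $t$ trades.

**Theorem 1.** *Assume (A). Let $\sigma>0$, $\pi\in(0,1)$ and $\delta=\sigma D\sqrt{2\log(T/\pi)}$. Then*

$$F(m+\Gamma)-\Gamma\ \le\ J_{\rm SSD}\ \le\ (1-\pi)F(m-\delta)+\pi m+\sigma D\sqrt\pi. \tag{6}$$

*If $J_{\rm stat}<m$, then as $\sigma\to0$ with all other data fixed,*

$$F(m)-O(\sigma^2)\ \le\ J_{\rm SSD}\ \le\ F(m)+O\big(\sigma\sqrt{\log(1/\sigma)}\big). \tag{7}$$

*Proof.* **Step 1: lower bound.** Let $S$ be feasible for (P2), and put $x=ES$. Fix $t$, and let $\mathcal S_t$ be the compact convex set of schedules that agree with $x$ in periods $1,\dots,t$.

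Take a deterministic $w$ with $w_j=0$ for $j<t$. The strategy $S^w(\xi)=S(\xi+w/\sigma)$ is adaptive, and its first $t$ trades are those of $S$. Thus $y=ES^w$ belongs to $\mathcal S_t$. Lemma 2(e), equation (3) and Lemma 3 give

$$m+s|w|\ \ge\ E\operatorname{Cost}(S^w)+\langle Gy,w\rangle\ \ge\ f(y)-\Gamma+\langle Gy,w\rangle.$$

Consequently,

$$\sup_w\ \min_{y\in\mathcal S_t}\{f(y)+\langle Gy,w\rangle-s|w|\}\le m+\Gamma.$$

The expression in braces is continuous, convex in $y$ and concave in $w$, and $\mathcal S_t$ is compact. The minimax theorem (Sion, 1958) therefore allows the two operations to be exchanged. The supremum over $w$ equals $f(y)$ if $|G^{(t)}y|\le s$, and is infinite otherwise. Hence some $y^t\in\mathcal S_t$ has $f(y^t)\le m+\Gamma$ and $|G^{(t)}y^t|\le s$.

Since $\mathcal S_T=\{x\}$, these schedules satisfy (5) with $\mu=m+\Gamma$. So $f(x)\ge F(m+\Gamma)$, and Lemma 3 gives the lower bound.

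**Step 2: a dominating strategy.** Suppose $F(m-\delta)<\infty$. Let $(y^t)$ attain this value, and put $x=y^T$. Using independent Brownian bridges, construct a Brownian motion $\mathcal B$ on $[0,T]$ with $\mathcal B(t)-\mathcal B(t-1)=\xi_t$. The conditional expected cost of $y^t$ at time $z$ is

$$M^t(z)=f(y^t)+\sigma\int_0^z(Gy^t)_{\lceil u\rceil}'\,d\mathcal B(u).$$

Let $\tau$ be the first time that one of $M^1,\dots,M^T$ reaches $m$, with $\tau=T$ if none does. Then $\tau>0$. Put $I=\lceil\tau\rceil$ and $S=y^I$.

If $\tau>t-1$, then $S_t=x_t$ by (5). Otherwise $I$ is known at time $t-1$. Thus $S_t$ is determined by $\mathcal B$ up to time $t-1$, and Lemma 1 applies.

Given the history up to $\tau$, the cost $M^I(T)$ is normal with mean $M^I(\tau)\le m$. Since $\tau>I-1$, its conditional variance is at most $\sigma^2|G^{(I)}y^I|^2\le\sigma^2s^2$. Applying Lemma 2(a) conditionally and averaging gives $\operatorname{Cost}(S)\preceq\operatorname{Cost}(b)$.

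**Step 3: its expected cost.** The exponential maximal inequality gives

$$\Pr(\tau<T)\le Te^{-\delta^2/(2\sigma^2D^2)}=\pi.$$

Optional stopping gives $EM^T(\tau)=f(x)$ and $\operatorname{Var}M^T(\tau)\le\sigma^2D^2$. Also, $I=T$ when $\tau=T$. By the Cauchy–Schwarz inequality,

$$E\operatorname{Cost}(S)-f(x)\le E[m-M^T(\tau);\ \tau<T]\le\pi(m-f(x))+\sigma D\sqrt\pi.$$

This proves (6).

**Step 4: the limit.** The function $F$ is convex and bounded below. It is finite on $[J_{\rm stat},\infty)$, because every $y^t$ may be taken equal to the solution of (4). If $J_{\rm stat}<m$, then $F$ is Lipschitz near $m$. Taking $\pi=\sigma$ in (6) gives (7). ∎

**Remark 2.** The strategy of Step 2 changes its plan at most once, and it satisfies the SSD-constraint exactly. Keeping a feasible backup plan is a familiar device in safe control (Wabersich and Zeilinger, 2021). Step 1 shows that dominance forces such plans to exist, with the variance budget renewed in each period.

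**Remark 3.** If $p_t$ does not depend on $t$, multiplying the order by $L$ is equivalent to dividing $\sigma$ by $L$, after subtracting a constant from the costs and dividing them by $L^2$. In that case (7) is also a large-order limit.

When prices are unpredictable, the picture can be completed. Part (c) below uses the argument of Schied et al. (2010).

**Proposition 1.** *Assume (A) and $\zeta=0$.*

(a) *For every $\sigma$, $F(m)\le J_{\rm SSD}\le J_{\rm stat}$.*

(b) *As $\sigma\to\infty$, $J_{\rm SSD}\to J_{\rm stat}$.*

(c) *If $J_{\rm stat}=m$ and some schedule has $|Gy|<s$, then $J_{\rm SSD}=m$ for every $\sigma$.*

*Proof.* See Appendix B.

### 4.2. Long horizons

In Theorem 1 the gain from forecasting prices vanishes in the limit. We now consider a limit in which it is the leading term.

Fix the volatility and absorb it into $\Psi_k$, so that $\sigma=1$. Let $T_n=T$ for all $n$, and let $\bar S=Tr$ for a fixed vector $r$ with nonzero entries. After changing the signs of the trades and prices of the assets to be sold, we may suppose $r>0$. We make three assumptions.

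**(B1)** The sequences $p_t$, $\Lambda_k$ and $\Psi_k$ converge geometrically to limits $p_\infty$, $\Lambda_\infty$ and $\Psi_\infty$. The permanent impact $\Lambda_\infty$ is symmetric.

**(B2)** There is $\kappa>0$ such that, for every horizon and every real sequence of trades,

$$q(S):=S'QS-\tfrac12\Big(\sum_tS_t\Big)'\Lambda_\infty\Big(\sum_tS_t\Big)\ge\kappa|S|^2.$$

**(B3)** The order is exposed to a stochastic trend: $\Psi_\infty'r\ne0$.

Assumption (B2) implies (A).

**Remark 4.** In model (1), suppose that $u_n+v_n=1$ and $-1/3<v_n<1$. Let $A$ be positive diagonal, let $C$ have spectral radius below one, and let $\epsilon_t$ have nonsingular covariance. The impulse response of asset $n$ at lag $k$ is $(1+v_n(-v_n)^k)/(1+v_n)$, which gives (B1) and (B3). The Fourier symbol of its contribution to $q$ is

$$\frac{a_{nn}}{1+v_n}\Big(\frac12+v_n\operatorname{Re}\frac1{1+v_ne^{i\omega}}\Big).$$

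The bracket is at least $1/2$ for $v_n\ge0$, and at least $(1+3v_n)/(2+2v_n)$ for $v_n<0$. So (B2) holds. This includes the values $u_n=v_n=1/2$ used by Singh and Dharmaraja. In general $\Psi_\infty$ need not have full row rank, so cointegration is permitted.

Write $q(S)=\frac12\sum_{t,j}S_t'H_{t-j}S_j$, where

$$H_0=\Lambda_0+\Lambda_0'-\Lambda_\infty,\qquad H_k=H_{-k}'=\Lambda_k-\Lambda_\infty\quad(k\ge1).$$

Let $R_t=Tr-\sum_{j<t}S_j$ be the unexecuted order. Separating the permanent and transient parts of the price, as in Beveridge and Nelson (1981), gives

$$\operatorname{Cost}(S)=c_T+M(S)+Y(S), \tag{8}$$

where $c_T=Tp_\infty'r+\frac12T^2r'\Lambda_\infty r$ and

$$M(S)=\sum_tR_t'\Psi_\infty\xi_t,\qquad Y(S)=q(S)+\langle Z^0,S\rangle,$$

$$Z^0_t=p_t-p_\infty+\sum_{k=0}^{t-1}(\Psi_k-\Psi_\infty)\xi_{t-k}.$$

Extend the noise independently to all integer times, and include it in the conditioning of $E_t$. By Lemma 1, the trader may use this simulated past. Put

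$$Z_t=\sum_{k\ge0}(\Psi_k-\Psi_\infty)\xi_{t-k},\qquad (HS)_t=\sum_{j\in\mathbb Z}H_{t-j}S_j.$$

A *stationary rule* is a square-integrable process of the form $S_t=\varphi(\xi_{t-1},\xi_{t-2},\dots)$. Consider the following problem, which does not involve $T$.

**(Stationary problem)** Minimize

$$\mathcal J(S)=E\big[\tfrac12S_0'(HS)_0+Z_0'S_0\big]$$

over stationary rules with $S_0\ge0$ and $ES_0=r$.

**Lemma 4.** *The stationary problem has a unique solution $S^\circ$. For some $\nu\in\mathbb R^N$,*

$$g_t:=E_{t-1}[(HS^\circ)_t+Z_t]-\nu\ge0,\qquad g_{nt}S^\circ_{nt}=0. \tag{9}$$

*The number $\gamma=\mathcal J(r)-\mathcal J(S^\circ)\ge0$ is positive if and only if $\Psi_k\ne\Psi_\infty$ for some $k\ge1$.*

*Proof.* See Appendix C.

The last condition says that past noise predicts future returns. In Remark 4 it holds whenever some $v_n\ne0$.

**Theorem 2.** *Let $T_n=T$ and $\bar S=Tr$, and assume (B1)–(B3). If $\gamma>0$, there are constants $c,K>0$ such that, for all large $T$,*

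$$m-\gamma T+c\log T\ \le\ J_{\rm neu}\ \le\ J_{\rm SSD}\ \le\ m-\gamma T+K\log T, \tag{10}$$

*whereas $J_{\rm stat}\ge m-K$. If $\gamma=0$, all three values equal $m-O(1)$. In both cases $J_{\rm SSD}-J_{\rm neu}=O(\log T)$.*

The proof rests on two further lemmas. Below, $c$ and $K$ denote positive constants that may change from line to line and do not depend on $T$. Write $\Pi_j=E_j-E_{j-1}$.

**Lemma 5.**

(a) *There is $\theta>0$ such that $|\Pi_jS^\circ_t|\le Ke^{-\theta(t-j)}(1+|\xi_j|)$ for $t>j$.*

(b) *Every finitely supported deterministic sequence $(a_t)$ satisfies*

$$E\exp\sum_ta_t'(S_t^\circ-r)\le e^{K|a|^2}.$$

(c) *If $\gamma>0$, then $\sum_{t\ge1}\Pi_0S_t^\circ$ is nonzero in $L^2$.*

*Proof.* See Appendix D.

**Lemma 6.** *Let $S$ be an adaptive strategy, possibly using the simulated past, and put $\Delta=(S_t-S^\circ_t)_{t=1}^T$. Then*

$$\tfrac\kappa2E|\Delta|^2-K\ \le\ E\operatorname{Cost}(S)-(m-\gamma T)-E\sum_{t=1}^Tg_t'S_t\ \le\ KE|\Delta|^2+K.$$

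*Moreover, $f(y)\ge m-K$ for every $y\in\mathcal S$.*

*Proof.* See Appendix C.

*Proof of Theorem 2.* Since $g_t'S_t\ge0$, Lemma 6 settles the case $\gamma=0$ and the claim about $J_{\rm stat}$. Suppose $\gamma>0$.

**Step 1: lower bound.** Let $S$ be any adaptive strategy. Its total is deterministic, and $\Pi_j\Delta_t=0$ for $t\le j$. Hence

$$\sum_{t=j+1}^T\Pi_j\Delta_t=-\sum_{t=j+1}^T\Pi_jS_t^\circ.$$

By stationarity and parts (a) and (c) of Lemma 5, the right side has second moment at least $c$ once $T-j$ exceeds a fixed number. Orthogonality of martingale differences and the Cauchy–Schwarz inequality give

$$E|\Delta|^2\ge\sum_{j=1}^{T-1}\sum_{t=j+1}^TE|\Pi_j\Delta_t|^2\ge\sum_{j=1}^{T-1}\frac1{T-j}E\Big|\sum_{t=j+1}^T\Pi_j\Delta_t\Big|^2\ge c\log T.$$

Lemma 6 now gives the first inequality in (10).

**Step 2: construction.** We rescale $S^\circ$ so that it completes the order exactly and aims slightly ahead of the naive schedule. Put

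$$\ell_t=T-t+1,\qquad \rho=K_0\sqrt{\frac{\log T}T},\qquad h_t=\ell_t\Big(1-\rho\frac{t-1}T\Big),\qquad d_t=h_t-h_{t+1}.$$

The constant $K_0$ is chosen in Step 4, and the constants $c,K$ in Steps 2–4 do not depend on it. Take $T$ so large that $\rho\le1/2$. Then $h_1=T$, $h_{T+1}=0$ and $\ell_t/2\le h_t\le\ell_t$. Also $d_t=1+\rho(T+1-2t)/T$, so $|d_t-1|\le\rho$.

For $t<T$, define the vector $x_t$ by

$$x_{nt}=\frac{d_t}{h_{t+1}}\Big(\frac{S^\circ_{nt}}{r_n}-1\Big).$$

We have $d_t/h_{t+1}\le6/\ell_t$ and $\sum_{j\le t}\ell_j^{-2}\le2/\ell_t$. Let $\tau$ be the first $t$ at which one of the following holds:

(i) $\ell_t\le K_2\log T$;

(ii) $|S^\circ_t-r|>K_1\sqrt{\log T}$, or $\big|\sum_{j\le t}x_j\big|>K_1\sqrt{\log T/\ell_t}$;

(iii) $\sum_{j=1}^t|S_j^\circ|^2>K_1T$.

These conditions can be checked before the $t$th trade.

Choose $K_1$ so that the probability that (ii) or (iii) holds for some $t<T$ is at most $T^{-2}$. For (ii), this is possible by Lemma 5(b) and a union bound. For (iii), integrate Lemma 5(b) over a centered Gaussian vector $a$ with small variance. This gives $E\exp(c\sum_{t=1}^T|S_t^\circ-r|^2)\le e^{KT}$, and Markov's inequality applies.

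Now trade according to

$$y_{nt}=\frac{R_{nt}}{r_nh_t},\qquad S_{nt}=\begin{cases}d_ty_{nt}S^\circ_{nt},&t<\tau,\\ d_ty_{nt}r_n,&t\ge\tau.\end{cases} \tag{11}$$

Then $y_{n1}=1$ and $y_{n,t+1}=y_{nt}(1-x_{nt})$ for $t<\tau$. From time $\tau$ on, $y_{nt}$ is constant.

If $K_2$ is large, then $|x_j|\le1/2$ for $j<\tau$. For $2\le t\le\tau$ it follows that

$$|\log y_{nt}|\le\Big|\sum_{j<t}x_j\Big|+\sum_{j<t}|x_j|^2\le K_1\sqrt{\frac{\log T}{\ell_{t-1}}}+KK_1^2\frac{\log T}{\ell_{t-1}}. \tag{12}$$

Here $\ell_{t-1}>K_2\log T$, so we can fix $K_2$ to make the right side at most $1/2$. In particular $1/2\le y_{nt}\le2$, and all trades are nonnegative. Since $\tau\le T$ and $d_T=h_T$, we have $S_T=R_T$. Thus $S\in\mathcal S$.

By (12), $|y_{nt}-1|\le K\sqrt{\log T/\ell_t}$ for all $t$. Together with (iii), this gives, on every path,

$$|R_t-h_tr|\le K\sqrt{T\log T},\qquad |S|^2\le KT. \tag{13}$$

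**Step 3: expected cost.** For $t<\tau$, the strategy only rescales the coordinates of $S_t^\circ$, so (9) gives $g_t'S_t=0$. By (12), on the same event,

$$|\Delta_t|\le K\Big(\rho+\Big|\sum_{j<t}x_j\Big|+\sum_{j<t}|x_j|^2\Big)|S_t^\circ|.$$

By Lemma 5(b), $S_t^\circ$ has moments of all orders, and the bracket has $L^4$ norm at most $\rho+K/\sqrt{\ell_t}$. Therefore

$$E\sum_{t<\tau}|\Delta_t|^2\le K\sum_{t=1}^T(\rho^2+1/\ell_t)\le K(1+K_0^2)\log T.$$

For $t\ge\tau$ the trade $S_t$ is bounded by a constant, so

$$g_t'S_t+|\Delta_t|^2\le K(1+|g_t|+|S_t^\circ|^2).$$

The right side is bounded in $L^2$. Outside the last $K_2\log T$ periods, $\Pr(\tau\le t)\le T^{-2}$. By the Cauchy–Schwarz inequality, the periods $t\ge\tau$ contribute at most $K\log T$ in expectation. Lemma 6 gives

$$E\operatorname{Cost}(S)\le m-\gamma T+K(1+K_0^2)\log T. \tag{14}$$

**Step 4: dominance.** Put $\psi=|\Psi_\infty'r|$, which is positive by (B3). By (13) and Lemma 2(c),

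$$M(S)\preceq\mathcal N(0,s_1^2),\qquad s_1=\psi|h|+KT\sqrt{\log T}.$$

Next, (B1) gives $|Z^0|\le K(1+|\xi|)$, where $\xi=(\xi_1,\dots,\xi_T)$. By (13),

$$|Y(S)-EY(S)|\le K(T+\sqrt T|\xi|).$$

Since $E\exp(a|\xi|^2/T)\to1$ as $a\to0$, uniformly in $T$, Lemma 2(d) gives

$$Y(S)\preceq\mathcal N(EY(S),s_2^2),\qquad s_2=KT.$$

By (8) and Lemma 2(b),

$$\operatorname{Cost}(S)\preceq\mathcal N\big(E\operatorname{Cost}(S),(s_1+s_2)^2\big). \tag{15}$$

For the benchmark, $(Gb)_t=\ell_t\Psi_\infty'r+O(1)$, so $s\ge\psi|\ell|-K\sqrt T$. Moreover,

$$|\ell|-|h|\ge\frac{\sum_t\ell_t(\ell_t-h_t)}{2T^{3/2}}=\frac{\rho\sum_t\ell_t^2(t-1)}{2T^{5/2}}\ge cK_0T\sqrt{\log T}.$$

Hence $s_1+s_2\le s$ once $K_0$ is fixed sufficiently large. For large $T$, (14) gives $E\operatorname{Cost}(S)\le m$. By (15) and Lemma 2(a), $\operatorname{Cost}(S)\preceq\operatorname{Cost}(b)$. Lemma 1 removes the simulated past, and (14) gives the last inequality in (10). ∎

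**Remark 5.** Spreading an accumulated error over the remaining periods, at a logarithmic loss, is known from online allocation (Lueker, 1998; Jasin, 2014). The additional point here concerns risk. By (9), rescaling the stationary rule has no first-order cost. A lead of order $\sqrt{T\log T}$ shares therefore costs only $O(\log T)$, yet it removes enough trend risk to give dominance at every threshold.

## 5. Numerical illustrations

### 5.1. Fixed schedules and adaptive strategies

Take one asset with $T=3$ and $\bar S=3$. In (1), let $u=1$, $v=0$, $A=2$ and $\epsilon_t=\sigma\xi_t$. Let the information factor be deterministic, with $BX_2=-4$ and $C\in(0,1/2]$. Parametrize schedules as $y=(1-\alpha,\,1+\alpha-\beta,\,1+\beta)$. Then

$$f(y)-m=2(\alpha^2-\alpha\beta+\beta^2)-4(\alpha+C\beta),\qquad Gy=(3,\,2+\alpha,\,1+\beta), \tag{16}$$

and $s^2=14$. The constraint in (4) reads $4\alpha+2\beta+\alpha^2+\beta^2\le0$. With $\chi=1/2-C$, it implies

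$$f(y)-m\ge3\alpha^2-2\alpha\beta+3\beta^2+4\chi\beta\ge\tfrac83\beta^2+4\chi\beta\ge-\tfrac32\chi^2. \tag{17}$$

If $C<1/2$, a small step in a direction $(\alpha,\beta)=(a,-1)$ with $C<a<1/2$ is feasible and lowers $f$. Thus $0<m-J_{\rm stat}\le\frac32\chi^2$.

In the fallback problem, take $y^1=b$ and $y^2=y^3=(1,1-C,1+C)$. These satisfy (5) with $\mu=m$, and $f(y^3)=m-2C^2$. By Theorem 1, the limiting adaptive saving is at least $2C^2$ when $C<1/2$. When $C=1/2$, Proposition 1(c) applies.

**Table 1.** Expected saving over the naive strategy under the SSD-constraint

| $C$ | Best fixed schedule | Adaptive optimum as $\sigma\to0$ |
|---|---|---|
| 0.40 | at most 0.015 | at least 0.32 |
| 0.49 | at most 0.00015 | at least 0.4802 |
| 0.50 | 0 | 0 |

The ratio of the two savings is unbounded as $C\uparrow1/2$. The last row shows that the hypothesis $J_{\rm stat}<m$ cannot be removed from (7), because $F(m)\le m-1/2$ there.

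### 5.2. Static approximation method

Keep the same example with $C<1/2$. In each period, re-solve the static problem with the exact SSD-constraint, using the equal split of the remaining shares as the benchmark.

The first solution has $f(y)<m$. By (17) it has $\beta<0$, and then (16) forces $\alpha>0$. So $R_2=2+\alpha>2$ shares remain after the first trade.

The second problem minimizes $(R_2-R_3)^2+R_3^2-4CR_3$ subject to $0\le R_3\le R_2/2$. Its solution is $R_3=R_2/2$. The realized schedule is deterministic, and its cost has variance

$$\sigma^2\big(9+\tfrac54R_2^2\big)>14\sigma^2.$$

By Lemma 2(a), it fails to dominate the naive strategy at every volatility, although each re-solved problem satisfies its own constraint.

### 5.3. An explicit stationary rule

Take one asset with $u=1$, $v=0$, $A=a>0$, and a scalar information factor with $|C|<1$. This is the linear model of Bertsimas and Lo (1998). Here $q(S)=\frac a2|S|^2$ and $E_{t-1}Z_t=-BCX_t/(1-C)$, where $X_t$ is the stationary factor. Conditions (9) give

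$$S_t^\circ=\frac1a\Big(\nu+\frac{BC}{1-C}X_t\Big)^+,\qquad \gamma=\frac a2\big(r^2+E(S_0^\circ)^2\big)-\nu r,$$

where $\nu$ is determined by $ES_0^\circ=r$. Strategy (11) is then explicit up to the choice of its constants.

## 6. Conclusion and future work

Under the stated assumptions, we have determined the adaptive SSD-constrained execution cost in two limits. At low volatility it is the value of a finite convex problem whose variance budget is renewed in each period. Over long horizons the whole linear gain from predictable returns is compatible with dominance, and the optimal cost differs from $m-\gamma T$ by exactly logarithmic order.

Several questions remain open. We do not give the exact value at a general volatility and horizon. The bound $J_{\rm SSD}-J_{\rm neu}=O(\log T)$ may not be sharp, since the lower bound in (10) already holds without dominance. Theorem 2 excludes orders with no trend exposure, such as an exactly cointegrated basket. Both proofs use Gaussian noise, and other tails may lead to other limits.

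## Appendix A

*Proof of Lemma 2.*

(a) For sufficiency, add an independent centered normal variable and use Jensen's inequality and monotonicity. For necessity, test with $\phi(x)=x$, and with $\phi(x)=e^{\lambda x}$ as $\lambda\to\infty$.

(b) Put $\theta_i=s_i/(s_1+s_2)$. Convexity gives

$$\phi(Y_1+Y_2)\le\sum_i\theta_i\,\phi\big(m_1+m_2+(Y_i-m_i)/\theta_i\big).$$

Apply the hypothesis to each term.

(c) Add $(s_1^2-\sum_t|a_t|^2)^{1/2}Z$ to the sum, with $Z$ independent of everything else. Backward conditioning shows that the result has characteristic function $e^{-\lambda^2s_1^2/2}$. Now apply Jensen's inequality in $Z$.

(d) For $x\ge0$, Markov's inequality gives

$$E(\pm Y-x)^+\le\int_x^\infty2e^{-z^2/a^2}\,dz\le2ae^{-x^2/a^2}.$$

There is a universal $c>0$ with $E(Z-z)^+\ge ce^{-z^2}$ for $z\ge0$. Taking $K=\max(1,2/c)$ gives $E(\pm Y-x)^+\le E(KaZ-x)^+$ for $x\ge0$. For $x<0$, use $E(Y-x)^+=-x+E(-Y+x)^+$ and the same identity for $KaZ$.

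(e) The law of $\xi+w$ has relative entropy $|w|^2/2$ with respect to that of $\xi$. For $\lambda>0$, the entropy inequality gives

$$\lambda E\varphi(\xi+w)\le\log Ee^{\lambda\varphi(\xi)}+\tfrac12|w|^2\le\lambda m_1+\tfrac12\lambda^2s_1^2+\tfrac12|w|^2.$$

Divide by $\lambda$ and take the infimum over $\lambda$. ∎

## Appendix B

*Proof of Proposition 1.* Part (a) follows from (6), since $\Gamma=0$.

If $\zeta=0$, the $n$th row of $\Psi_{j-t}$ is the same for all $j$ with $t<j\le T_n$. As the totals are fixed, $(GS)_t$ then depends only on $S_1,\dots,S_t$, and so is predictable. Hence $M=\langle GS,\xi\rangle$ has mean zero and $EM^2=E|GS|^2$. Lemma 2(c) gives $EM^4\le3D^4$.

(b) Let $S$ be feasible, and put $\omega=\max_{\mathcal S}|f-m|$. For $a>0$, let $\phi_a(x)$ equal $x^2$ when $|x|\le a$, and $2a|x|-a^2$ otherwise. The function $\phi_a(x)+2ax$ is nondecreasing, convex and $4a$-Lipschitz. Applying it to $(\operatorname{Cost}(S)-m)/\sigma$ gives $E\phi_a(M)\le s^2+4a\omega/\sigma$. Since $x^2-\phi_a(x)\le x^4/a^2$,

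$$|G\,ES|^2\le EM^2\le s^2+4a\omega/\sigma+3D^4/a^2.$$

Take $a=\sqrt\sigma$. Every limit point of $ES$ as $\sigma\to\infty$ is then feasible in (4). Compactness of $\mathcal S$ and Lemma 3 give $\liminf J_{\rm SSD}\ge J_{\rm stat}$.

(c) The schedule $b$ solves (4), which satisfies Slater's condition. So, for some $\lambda\ge0$, $b$ minimizes $f(y)+\frac\lambda2|Gy|^2$ over $\mathcal S$, and it does so uniquely by (A). If $\lambda=0$, Lemma 3 gives the claim.

Otherwise put $\theta=\lambda/\sigma^2$. Let $\tilde E$ be expectation under the probability density $\exp(\theta\sigma M-\frac12\theta^2\sigma^2|GS|^2)$. For a feasible $S$,

$$\tilde E\exp\Big(\theta\big[f(S)+\tfrac\lambda2|GS|^2\big]\Big)=Ee^{\theta\operatorname{Cost}(S)}\le\exp\Big(\theta\big[m+\tfrac\lambda2s^2\big]\Big).$$

This forces $S=b$ almost surely. ∎

## Appendix C

*Proof of Lemma 4.* Stationary rules form a Hilbert space with squared norm $E|S_0|^2$. The form $E[S_0'(H\tilde S)_0]$ is bounded by (B1) and symmetric by stationarity. By (B2),

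$$\tfrac12E[S_0'(HS)_0]=\lim_{T\to\infty}T^{-1}Eq(S_1,\dots,S_T)\ge\kappa E|S_0|^2.$$

Thus $\mathcal J$ is continuous and strongly convex. It has a unique minimizer on the nonempty closed convex feasible set.

The optimal value is a finite convex function of the prescribed mean on $\mathbb R^N_+$. It has a subgradient $\nu$ at the interior point $r$. Therefore $S^\circ$ minimizes $\mathcal J(S)-\nu'ES_0$ over all nonnegative stationary rules. Adding a nonnegative rule gives $g_0\ge0$. Scaling $S^\circ$ gives $Eg_0'S_0^\circ=0$. This proves (9).

If $\gamma=0$, uniqueness gives $S^\circ=r>0$, so $g_0=0$. Then $E_{-1}Z_0$ is constant, which means that $\Psi_k=\Psi_\infty$ for all $k\ge1$. Conversely, if $E_{-1}Z_0=0$, every feasible rule has $\mathcal J(S)-\mathcal J(r)\ge\kappa E|S_0-r|^2$, so $\gamma=0$. ∎

*Proof of Lemma 6.* Restrict $S^\circ$ to periods $1,\dots,T$. Geometric decay gives

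$$EY(S^\circ)=T\mathcal J(S^\circ)+O(1),\qquad EY(b)=T\mathcal J(r)+O(1).$$

Since $EM(S)=0$, equation (8) yields

$$E\operatorname{Cost}(S)-(m-\gamma T)=E[Y(S)-Y(S^\circ)]+O(1).$$

Expanding the quadratic form,

$$Y(S)-Y(S^\circ)=\sum_{t=1}^T\big((HS^\circ)_t+Z_t+\beta_t\big)'\Delta_t+q(\Delta),$$

where $HS^\circ$ uses the unrestricted process and

$$\beta_t=Z_t^0-Z_t-\sum_{j\notin[1,T]}H_{t-j}S_j^\circ.$$

The $L^2$ norm of $\beta_t$ decays geometrically in the distance from $t$ to $\{1,T\}$. Hence $E|\beta|^2\le K$, and $|E\langle\beta,\Delta\rangle|\le\frac\kappa2E|\Delta|^2+K$.

The process $\Delta$ is predictable and $E\sum_t\Delta_t=0$. By (9),

$$E\sum_t\big((HS^\circ)_t+Z_t\big)'\Delta_t=E\sum_t(g_t+\nu)'\Delta_t=E\sum_tg_t'S_t.$$

Finally, $\kappa|\Delta|^2\le q(\Delta)\le K|\Delta|^2$. This proves the two-sided bound.

For a fixed schedule $y$,

$$f(y)-m=\sum_t\Big(\sum_{j=1}^TH_{t-j}r+p_t-p_\infty\Big)'(y_t-r)+q(y-b).$$

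The sequence in large parentheses is a constant vector plus a sequence of norm at most $K$. The constant contributes nothing, because $\sum_t(y_t-r)=0$. So $f(y)-m\ge\kappa|y-b|^2-K|y-b|$, which is bounded below independently of $T$. ∎

## Appendix D

*Proof of Lemma 5.*

(a) We use exponential weights in the manner of Combes and Thomas (1973). Replace $\xi_0$ by an independent copy $\tilde\xi_0$, and denote the resulting versions of $S^\circ$ and $g$ by $\tilde S$ and $\tilde g$. In this proof, put $\Delta_t=S_t^\circ-\tilde S_t$, which vanishes for $t\le0$. Let $\mathcal G_t$ be generated by $\tilde\xi_0$ and $(\xi_j)_{j\le t}$. For $t\ge1$,

$$g_t-\tilde g_t=E\big[(H\Delta)_t+(\Psi_t-\Psi_\infty)(\xi_0-\tilde\xi_0)\mid\mathcal G_{t-1}\big].$$

By (9),

$$\Delta_t'(g_t-\tilde g_t)=-(S_t^\circ)'\tilde g_t-\tilde S_t'g_t\le0. \tag{18}$$

Choose $\theta>0$ so small that

$$\sum_k\|H_k\|(e^{\theta|k|}-1)\le\kappa,\qquad \sum_{t\ge1}e^{2\theta t}\|\Psi_t-\Psi_\infty\|^2<\infty.$$

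For a positive integer $L$, put $\omega_t=e^{\theta\min(t,\,2L-t)}$ and $w_t=\omega_t\Delta_t$. Stationarity gives $E|w|^2<\infty$, and it also makes the sums below absolutely integrable. Assumption (B2) extends by continuity to square-summable sequences. Since $|\omega_t/\omega_j-1|\le e^{\theta|t-j|}-1$,

$$\sum_t\omega_t^2\Delta_t'(H\Delta)_t=\sum_{t,j}\frac{\omega_t}{\omega_j}w_t'H_{t-j}w_j\ge2\kappa|w|^2-\kappa|w|^2=\kappa|w|^2.$$

Multiply (18) by $\omega_t^2$, sum over $t\ge1$, and condition on $\mathcal G_0$. This gives

$$\kappa E[|w|^2\mid\mathcal G_0]\le K|\xi_0-\tilde\xi_0|\,E[|w|^2\mid\mathcal G_0]^{1/2},$$

with $K$ independent of $L$. Taking $L=t$, we get

$$E[|\Delta_t|\mid\mathcal G_0]\le Ke^{-\theta t}|\xi_0-\tilde\xi_0|.$$

Now $\Pi_0S_t^\circ=E_0\Delta_t$. Averaging over $\tilde\xi_0$ proves (a) for $j=0$, and stationarity gives it for all $j$.

(b) Let $Y=\sum_ta_t'(S_t^\circ-r)$. By (a),

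$$|\Pi_jY|\le K\alpha_j(1+|\xi_j|),\qquad \alpha_j=\sum_{t>j}e^{-\theta(t-j)}|a_t|.$$

Young's convolution inequality gives $\sum_j\alpha_j^2\le K|a|^2$. Given the noise up to $j-1$, the variable $\Pi_jY$ is centered and sub-Gaussian with scale $K\alpha_j$. Hence $E_{j-1}e^{\Pi_jY}\le e^{K\alpha_j^2}$. Iterating gives $Ee^{Y-E_{-L}Y}\le e^{K|a|^2}$ for every $L$. By backward martingale convergence and the zero–one law, $E_{-L}Y\to0$ almost surely. Fatou's lemma proves (b).

(c) The series converges in $L^2$ and almost surely, by (a). Suppose that its sum is zero. Put $\varphi_t(z)=E[S_t^\circ\mid\xi_0=z]\ge0$. Then $\varphi_t=r$ for $t\le0$, and

$$\varphi_t(z)-r=E[\Pi_0S_t^\circ\mid\xi_0=z]\qquad(t\ge1).$$

For almost every $z$, therefore, $\sum_t(\varphi_t(z)-r)=0$. In each coordinate the positive and negative parts of this series have equal sums. Nonnegativity of $\varphi_t$ and part (a) bound the negative parts, so

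$$\sum_t|\varphi_t(z)-r|\le K\sum_{t\ge1}\min\{1,e^{-\theta t}(1+|z|)\}\le K\log(2+|z|).$$

For $k\ge1$, conditioning the inequality $g_k\ge0$ on $\xi_0=z$ gives

$$\sum_jH_{k-j}\varphi_j(z)+(\Psi_k-\Psi_\infty)z\ge\nu.$$

Thus each coordinate of the linear function $(\Psi_k-\Psi_\infty)z$ is at least $-K\log(2+|z|)$ almost everywhere. Such a linear function must vanish. Hence $\Psi_k=\Psi_\infty$ for all $k\ge1$, and Lemma 4 gives $\gamma=0$. ∎
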